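# Bilevel Learning of the Group Lasso Structure with Uniformly Consistent Hypergradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The groups of a Group Lasso can be learned by bilevel optimization, with the nonsmooth lower level problem replaced by $Q$ steps of a smooth algorithm. The existing guarantee for this approach gives a uniform error $O(Q^{-1/2})$ and the convergence of global minimizers. We show that, for the existing algorithm, this rate is sharp and local minimizers can converge to non-stationary points. We then design a smooth scheme without these defects. Its values and its hypergradients converge uniformly on the whole set of relaxed group structures, the latter in the sense of Goldstein subdifferentials. The convergence is linear, with a factor depending only on the condition number of the ridge loss. Consequently, limits of stationary points of the approximate problems are stationary for the exact problem. We assume neither strict complementarity, nor uniqueness of the dual solution, nor Lipschitz continuity of the exact objective.

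## 1 Introduction

Group-sparse regression is effective in high dimension when the features are partitioned correctly, but the partition is seldom available. Frecon, Salzo and Pontil [1] proposed to learn it from several tasks. They relax the partition to a matrix $\theta$ of weights and minimize the validation error $\mathcal U(\theta)$ of the Group Lasso estimates. Each estimate is replaced by $Q$ iterations of a dual forward-backward scheme with Bregman distances (FBB), which yields a smooth objective $\mathcal U^{(Q)}$.

Their main result [1, Theorems 2.1 and 3.1] is that the iterates converge uniformly in $\theta$, with error $O(Q^{-1/2})$, so that the infima and global minimizers of $\mathcal U^{(Q)}$ converge to those of $\mathcal U$. However, the upper level solver only finds approximately stationary points of $\mathcal U^{(Q)}$ [1, Theorem 3.2], and uniform convergence says nothing about such points. In this paper we obtain a linear rate and extend the guarantee to stationary points.

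**Related works.** Smooth Bregman solvers were brought to bilevel optimization in [2]. Faster local rates for Bregman methods are known under a second-order condition [3], but Section 4 rules out a faster uniform rate for FBB. For function values alone, linear convergence is available by other means. Interior point methods [4] have a factor that deteriorates with the number of groups, and inexact proximal methods [5] require increasingly accurate proximity operators.

Derivatives of proximal iterations converge at a fixed hyperparameter under nondegeneracy conditions [6, 7]. For Lipschitz nonsmooth contractions they approach a conservative derivative [8, 9], which can be larger than Clarke's. Closest to our stationarity result are [10], on barrier smoothing, and [11], on a double regularization. Both study regularized solution maps rather than unrolled algorithms, and both impose regularity conditions on the lower level problem at the limit point. Here the solution map need not even be Lipschitz. Mollification in $\theta$ also gives consistent gradients [12], but it requires a high-dimensional integral.

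**Contributions and outline.** Section 2 states the main result, Theorem 2.1. Section 3 presents the algorithm and the three theorems behind this result. Section 4 shows that FBB has neither the rate nor the stationarity property. Proofs are in the supplementary material.

**Notations.** The Hadamard product is $\odot$. Inequalities and scalar functions act componentwise. The letter $c$ and the notation $O(\cdot)$ involve positive constants that depend only on the data of Problem 2.1, never on $\theta$ or $Q$. Gradients, Clarke subdifferentials $\partial$ [13] and normal cones $N_\Theta$ are taken in the affine hull of $\Theta$. Arithmetic is exact.

## 2 Bilevel Problem and Main Result

### 2.1 Exact Problem

We consider the relaxed problem of [1].

**Problem 2.1** (Exact Bilevel Problem). *Let $\lambda,\epsilon>0$. For $t=1,\dots,T$, let $X_t\in\mathbb R^{N\times P}$, $y_t\in\mathbb R^N$ and $C_t\in C^2(\mathbb R^P)$. Let $\psi,\xi:[0,1]\to[0,1]$ be continuous, increasing and onto, and set $\Theta=\{\theta\in[0,1]^{P\times L}:\sum_l\xi(\theta_l)=\mathbb 1_P\}$. Solve*

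$$\underset{\theta\in\Theta}{\text{minimize}}\ \ \mathcal U(\theta)=\frac1T\sum_{t=1}^T\mathcal U_t(\theta),\qquad \mathcal U_t(\theta)=C_t(\hat w_t(\theta)),$$

$$\hat w_t(\theta)=\operatorname*{argmin}_{w\in\mathbb R^P}\ \frac12\|y_t-X_tw\|^2+\frac\epsilon2\|w\|^2+\lambda\sum_{l=1}^L\|\psi(\theta_l)\odot w\|.$$

We discard the trivial case where every $y_t$ vanishes, and put

$$\kappa=1+\max_t\frac{\|X_t\|^2}{\epsilon},\qquad \alpha=\frac1{1+\sqrt\kappa},\qquad \rho=1-\alpha,\qquad D=\max_t\frac{2\|y_t\|}{\sqrt\epsilon}.$$

**Proposition 2.1** (Regularity). *For all $\theta,\theta'\in\Theta$, $\ \|\hat w_t(\theta)-\hat w_t(\theta')\|\le c\,\|\sqrt{\psi(\theta)}-\sqrt{\psi(\theta')}\|$.*

Our results on stationarity concern the simplex relaxations

$$\xi=\mathrm{Id},\qquad \psi(x)=x^\nu,\quad \nu\in\{1,2\}.\tag{S}$$

The case $\nu=1$ is the one used in the experiments of [1]. By Proposition 2.1, $\mathcal U_t$ is locally Lipschitz on $\operatorname{ri}\Theta$, and Lipschitz on $\Theta$ if $\nu=2$. For $\nu=1$, Lipschitz continuity can fail at the boundary (Remark 4.1).

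### 2.2 Stationary Points

Assume (S). Following Goldstein [14], for $\theta\in\Theta$ and $r>0$ we set

$$\partial_r\,\mathcal U_t(\theta)=\operatorname{conv}\bigcup\big\{\partial\,\mathcal U_t(\theta'):\theta'\in\operatorname{ri}\Theta,\ \|\theta'-\theta\|\le r\big\},\qquad \mathcal D_r(\theta)=\frac1T\sum_t\partial_r\,\mathcal U_t(\theta).$$

**Definition 2.1** (Stationarity). A point $\bar\theta\in\Theta$ is *stationary* for Problem 2.1 if $\operatorname{dist}(0,\mathcal D_r(\bar\theta)+N_\Theta(\bar\theta))=0$ for every $r>0$.

**Proposition 2.2** (Meaning of Stationarity). *Every local minimizer of $\mathcal U$ on $\Theta$ is stationary. If $\bar\theta$ is stationary and the $\mathcal U_t$ admit Lipschitz extensions near $\bar\theta$, then $0\in\frac1T\sum_t\partial\,\mathcal U_t(\bar\theta)+N_\Theta(\bar\theta)$ for any such extensions. For $C^1$ extensions this is the usual first-order condition.*

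### 2.3 Approximate Problem

Algorithm 1 below has integer parameters $Q\ge1$ and $0\le n\le Q$. It returns a vector $w_t^{(Q)}(\theta)$ that is a real-analytic function of $\psi(\theta)$. We evaluate it after moving $\theta$ slightly towards the center of $\Theta$.

**Problem 2.2** (Approximate Bilevel Problem). *Assume (S). Let $n=\lfloor Q/12\rfloor$, $\omega=\rho^{n/22}$, $\tau=\omega^{1/\nu}$ and $S_\tau\theta=(1-\tau)\theta+\frac\tau L\mathbb 1_{P\times L}$. Solve*

$$\underset{\theta\in\Theta}{\text{minimize}}\ \ \mathcal U^{(Q)}(\theta)=\frac1T\sum_{t=1}^TC_t\big(w_t^{(Q)}(S_\tau\theta)\big).$$

**Theorem 2.1** (Linear Convergence of the Approximate Problem). *Assume (S). There exists $c$ such that, with $r_Q=c\,\rho^{Q/528}$, the following hold.*

1. *(Values) For every $Q$, $\ \sup_\Theta|\mathcal U^{(Q)}-\mathcal U|\le r_Q$. Hence the infima differ by at most $r_Q$, and the distance from minimizers of $\mathcal U^{(Q)}$ to $\operatorname{argmin}\mathcal U$ tends to zero.*
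2. *(Hypergradients) For every $Q$ and every $\theta\in\Theta$,*
$$\operatorname{dist}\big(\nabla\mathcal U^{(Q)}(\theta),\ \mathcal D_{r_Q}(\theta)\big)\le r_Q .$$
3. *(Stationary points) If $\operatorname{dist}(0,\nabla\mathcal U^{(Q)}(\theta_Q)+N_\Theta(\theta_Q))\to0$, then every cluster point $\bar\theta$ of $(\theta_Q)$ is stationary for Problem 2.1.*
4. *(Below the Lasso threshold) If $\lambda<\min_t\|X_t^\top y_t\|_\infty$, then $\mathcal U$ is $C^2$ on $\operatorname{ri}\Theta$ and*
$$\sup_{\theta\in\Theta}\|\nabla\mathcal U^{(Q)}(\theta)-\nabla\mathcal U(S_\tau\theta)\|\le r_Q .$$
*If moreover $\mathcal U$ is Lipschitz near the point $\bar\theta$ of item 3, as is always the case for $\nu=2$, then $0\in\partial\,\mathcal U(\bar\theta)+N_\Theta(\bar\theta)$ for any Lipschitz extension of $\mathcal U$.*

Items 1–3 hold for all data and all $\lambda>0$, with no exceptional set of hyperparameters. The constant 528 has not been optimized.

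## 3 Algorithmic Solution

### 3.1 Principle

We treat one task and drop the index $t$. With $\gamma=1/(\epsilon\sqrt\kappa)$, set

$$H=\gamma(X^\top X+\epsilon I),\qquad b=\gamma X^\top y,\qquad a=\gamma\lambda\psi(\theta),\qquad R(w)=\sum_l\|a_l\odot w\|.$$

Then $\hat w$ minimizes $\frac12\langle Hw,w\rangle-\langle b,w\rangle+R(w)$, and the spectrum of $H$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. We use Peaceman–Rachford splitting, which is a contraction for this scaling [15].

To obtain a smooth iteration, we replace $\partial R$ by its logarithmic barrier approximation, as in interior point methods. For $\mu>0$, let

$$\eta_\mu(x)=\frac\mu2+\sqrt{\frac{\mu^2}4+\|x\|^2},\qquad u_\mu(x)=\frac{x}{\eta_\mu(x)},\qquad g_\mu(w)=\sum_la_l\odot u_\mu(a_l\odot w).$$

The smoothed solution $w_\mu$ and the smoothed proximity operator $p_\mu$ are defined by

$$Hw_\mu+g_\mu(w_\mu)=b,\qquad p_\mu(z)+g_\mu(p_\mu(z))=z.\tag{1}$$

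### 3.2 Solving the Lower Level Problem

As in reweighted least squares [16], we compute $p_\mu(z)$ through one variable per group. For $s\in\mathbb R^L_{++}$, let

$$d_p(s)=\sum_l\frac{a_{pl}^2}{\sqrt{s_l}},\qquad W_p(s)=\frac{z_p}{1+d_p(s)},\qquad F_l(s)=\mu\sqrt{s_l}+\sum_pa_{pl}^2W_p(s)^2 .$$

We call $s$ a *supersolution* for $(z,\mu)$ if $F(s)\le s$. The Newton map is

$$\mathcal N_{z,\mu}(s)=s-(I-F'(s))^{-1}(s-F(s)).$$

Monotone convergence of Newton's method for order-preserving convex or concave systems is classical [17, 18]. We need a version with absolute constants, so that the number of steps can be fixed without looking at $\theta$.

**Lemma 3.1** (Newton Step). *The map $F$ is concave and has a unique fixed point $s^*$, and $W(s^*)=p_\mu(z)$. Every supersolution satisfies $s\ge s^*\ge\mu^2\mathbb 1$. Let $e(s)=\max_ls_l/s_l^*-1$. If $s$ is a supersolution, then $\mathcal N_{z,\mu}(s)$ is well defined, is a supersolution, is at most $s$, and*

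$$e(\mathcal N_{z,\mu}(s))\le\min\{e(s)/2,\ e(s)^2\}.$$

**Lemma 3.2** (Warm Start). *If $s$ is a supersolution for $(z,\mu)$ and $\|z'-z\|^2+\mu'\le(\Gamma-1)\mu$, then $\Gamma^2s$ is a supersolution for $(z',\mu')$.*

---

**Algorithm 1** Smooth Peaceman–Rachford scheme

**Require:** $H,b,a$ and integers $Q\ge1$, $0\le n\le Q$.

- Set $\delta_q=D\rho^{\min(q,n)}$ and $\mu_q=\alpha^2\delta_q^2/(8L)$.
- Set $\Gamma=80L/\alpha^2$ and $m=\lceil5\log_2\Gamma\rceil+\lceil3\log_2(Q+1)\rceil$.
- Initialize $z^{(0)}=w^{(0)}=0$ and $s^{(0)}=\mu_0^2\mathbb 1$.
- **for** $q=1$ to $Q$ **do**
  - $z^{(q)}=(I+H)^{-1}\big((I-H)(2w^{(q-1)}-z^{(q-1)})+2b\big)$
  - obtain $s^{(q)}$ by applying $\mathcal N_{z^{(q)},\mu_q}$ exactly $m$ times to $\Gamma^2s^{(q-1)}$
  - $w^{(q)}=W(s^{(q)})$, with $z=z^{(q)}$

**output** $w^{(Q)}$

---

**Theorem 3.1** (Uniform Linear Convergence). *The output of Algorithm 1 is a real-analytic function of $a\in\mathbb R^{P\times L}$. For every $a$,*

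$$\|w^{(Q)}-\hat w\|\le\tfrac54D\rho^{\,n}.$$

**Remark 3.1.** Assumption (S) is not needed here. With $n=Q$ and $\tau=0$, item 1 of Theorem 2.1 therefore holds for all $\psi$ and $\xi$, with error $O((1+\kappa^{-1/2})^{-Q})$.

**Remark 3.2.** The matrix $I-F'(s)$ is diagonal plus a term of rank at most $P$. After one factorization of $I+H$, an iteration costs a multiple of $P^2+mPL\min(P,L)$ operations, against $P^2+PL$ for FBB. The number $m$ is logarithmic in $L\kappa Q$.

### 3.3 Computing the Hypergradient

Algorithm 1 has no tests or line searches, so it can be differentiated in reverse mode. We first compare its derivative with that of the smoothed solution. The proof combines the differentiation of contractions [19] with the vanishing Jacobian of the Newton map at its fixed point, which is also used in [20].

**Theorem 3.2** (Convergence of the Unrolled Derivative). *Let $n=\lfloor Q/12\rfloor$ and $\mu=\mu_n$. Uniformly for $a\in[0,\gamma\lambda]^{P\times L}$,*

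$$\|w^{(Q)}-w_\mu\|+\|\partial_aw^{(Q)}-\partial_aw_\mu\|=O(\rho^n).$$

We next compare the smoothed and exact problems. When all weights are positive, $R$ is smooth away from the origin. The only remaining singularity is where $\hat w$ leaves zero, and there the Jacobians are almost of rank one.

**Theorem 3.3** (Consistency of the Smoothing). *In the setting of Problem 2.2, let $\mu=\mu_n$. For all large $Q$ and all $\theta\in S_\tau\Theta$,*

$$\operatorname{dist}\big(\nabla(C_t\circ w_\mu)(\theta),\ \partial_{\omega^7}\,\mathcal U_t(\theta)\big)=O(\omega).$$

*If $\|w_\mu(\theta)\|\ge\omega^9$, then $\nabla(C_t\circ w_\mu)(\theta)=\nabla\mathcal U_t(\theta)+O(\omega)$.*

### 3.4 Solving the Approximate Bilevel Problem

The function $\mathcal U^{(Q)}$ is an average of $C^2$ functions on a compact convex set. The stochastic solver of [1, Section 3.4] thus applies and drives the expected squared norm of the gradient mapping to zero.

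Suppose that the gradient mapping at $\theta$ has norm $\delta$, for a step-size at most the inverse Lipschitz constant of $\nabla\mathcal U^{(Q)}$. One projected gradient step gives a point $\theta^+$ with $\operatorname{dist}(0,\nabla\mathcal U^{(Q)}(\theta^+)+N_\Theta(\theta^+))\le2\delta$. Theorem 2.1 turns this into a statement on the exact problem:

$$\operatorname{dist}\big(0,\ \mathcal D_{r_Q}(\theta^+)+N_\Theta(\theta^+)\big)\le2\delta+r_Q .$$

## 4 Comparison with the Dual Forward-Backward Scheme

We take $\psi=\xi=\mathrm{Id}$, $\lambda=1$, $\epsilon=1/2$ and $X_t=I/\sqrt2$. With a fixed step-size $h\in(0,1]$, which covers the admissible steps in both examples below, the FBB scheme of [1] reads

$$v_l^{(0)}=0,\qquad w^{(q)}=X^\top y-\sum_l\frac{\theta_l\odot v_l^{(q)}}{\sqrt{1+\|v_l^{(q)}\|^2}},\qquad v_l^{(q+1)}=v_l^{(q)}+h\,\theta_l\odot w^{(q)}.\tag{2}$$

We write $\mathcal U^{(Q)}_{\rm FBB}$ for the resulting objective.

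**Proposition 4.1** (Sharpness of the FBB Rate). *There is an instance with $T=P=1$ and $L=2$ such that $\min\mathcal U-\min\mathcal U^{(Q)}_{\rm FBB}\ge1/(16\sqrt Q)$ for all $Q\ge1$.*

**Proposition 4.2** (Spurious Local Minimizers). *There is an instance with $T=P=L=2$ and a vertex of $\Theta$ that is a strict local minimizer of $\mathcal U^{(Q)}_{\rm FBB}$ for all large $Q$, although the $\mathcal U_t$ are smooth up to this vertex and $\mathcal U$ has a feasible descent direction there.*

The cause is that (2) is even in each $\theta_{pl}$, so its derivative with respect to a zero weight vanishes. This is why Problem 2.2 uses $S_\tau$.

**Remark 4.1.** Let $X^\top y=(1,2)$, $\theta_1=(1,x)$ and $\theta_2=(0,1-x)$. As $x\downarrow0$, the solution $(w_1,w_2)$ tends to $(0,1)$ and satisfies $w_1=1-w_1/\sqrt{w_1^2+x^2w_2^2}$. If $w_1=O(x)$, the right-hand side would stay away from zero. Hence $\hat w$ is not Lipschitz on $\Theta$.

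## 5 Conclusion

We gave a smooth approximation of the bilevel Group Lasso problem that converges linearly and uniformly, and whose stationary points are consistent with the exact problem. The price is a logarithmic number of linear solves per iteration. The prefactor in Theorem 2.1 is not explicit, and for general $\lambda$ the subdifferentials are taken task by task. Sharper exponents and a numerical study are left for future work.

---

# Supplementary Material

## A Proofs

### A.1 The Smoothed Problem

The number $\eta=\eta_\mu(x)$ satisfies $\eta^2=\|x\|^2+\mu\eta$ and $\max(\mu,\|x\|)\le\eta\le\mu+\|x\|$. Differentiating shows that $u_\mu'(x)$ is symmetric, with eigenvalues

$$\frac1\eta\ \text{ on }x^\perp,\qquad \frac{\mu}{\eta(2\eta-\mu)}\in\Big[\frac{\mu}{2\eta^2},\frac\mu{\eta^2}\Big]\ \text{ along }x.\tag{3}$$

With $A_l=\operatorname{diag}(a_l)$ and $x_l=A_lw$, we have

$$K_\mu:=\partial_wg_\mu=\sum_lA_lu_\mu'(x_l)A_l\succeq0,\qquad \partial_ag_\mu[\dot a]=\sum_l\big(\dot a_l\odot u_\mu(x_l)+A_lu_\mu'(x_l)(\dot a_l\odot w)\big).\tag{4}$$

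Thus $g_\mu$ is the gradient of a convex function, and the equations (1) have unique solutions, analytic in $(z,a)$. Since $\langle g_\mu(w),w\rangle\ge0$, we have $\|w_\mu\|\le c$ and $\|p_\mu(z)\|\le\|z\|$.

For $u=u_\mu(x)$, we have $1-\|u\|^2=\mu/\eta$, so $\|x\|-\langle u,x\rangle=\eta\|u\|(1-\|u\|)\le\mu/2$. Hence $\langle g_\mu(w),\cdot\rangle\le R$ and $\langle g_\mu(w),w\rangle\ge R(w)-L\mu/2$. For any $\bar g\in\partial R(\bar w)$, it follows that

$$\langle\bar g-g_\mu(w),\,w-\bar w\rangle\le L\mu/2.$$

Applying this to (1) and to the exact optimality conditions gives

$$\|p_\mu(z)-\operatorname{prox}_R(z)\|\le\sqrt{L\mu/2},\qquad \|w_\mu-\hat w\|=O(\sqrt\mu).\tag{5}$$

**Proof of Proposition 2.1.** Let $a>0$, $w=w_\mu$, $G=(H+K_\mu)^{-1}$ and $U=u_\mu'(x_l)$. Let $\mathbf e_p$ be the $p$-th basis vector. By (4),

$$\|\partial w_\mu/\partial a_{pl}\|\le\|G\|+\|GA_lU^{1/2}\|\,\|U^{1/2}\mathbf e_pw_p\|.$$

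Now $GA_lUA_lG\preceq GK_\mu G\preceq G\preceq H^{-1}$, and $\|U^{1/2}\mathbf e_pw_p\|^2\le w_p^2/\eta_\mu(x_l)\le|w_p|/a_{pl}$. As $a$ is bounded,

$$\|\partial w_\mu/\partial a_{pl}\|\le c\,a_{pl}^{-1/2}.\tag{6}$$

So $w_\mu$ is Lipschitz in $\sqrt a$, uniformly in $\mu$. This extends to $a\ge0$ by continuity, and to $\hat w$ by (5). ∎

### A.2 Analysis of the Newton Step

**Proof of Lemma 3.1.** *Fixed point.* The equation $F(s)=s$ says that $\sqrt{s_l}=\eta_\mu(a_l\odot W(s))$ for all $l$. It then implies $W(s)+g_\mu(W(s))=z$. Thus the only candidate is $s_l^*=\eta_\mu(a_l\odot p_\mu(z))^2$, and it is a fixed point by (1).

The map $F$ is order-preserving, and supersolutions are at least $\mu^2\mathbb 1$. The iterates of $F$ from a supersolution therefore decrease to a fixed point. This gives $s\ge s^*$.

*Linearization.* Fix $s>0$ and put

$$\pi_{p0}=\frac1{1+d_p(s)},\quad \pi_{pk}=\frac{a_{pk}^2/\sqrt{s_k}}{1+d_p(s)},\quad \beta_{l0}=\frac\mu{\sqrt{s_l}},\quad \beta_{lp}=\frac{a_{pl}^2W_p(s)^2}{s_l}.$$

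Note that $\sum_{k=0}^L\pi_{pk}=1$. For $r\in\mathbb R^L_{++}$, with the convention $r_0=1$,

$$\Phi_l(r):=\frac{F_l(s\odot r)}{s_l}=\beta_{l0}\sqrt{r_l}+\sum_p\beta_{lp}\bar r_p,\qquad \bar r_p=\Big(\sum_{k=0}^L\pi_{pk}r_k^{-1/2}\Big)^{-2}.$$

The tangent map of $\Phi$ at $\mathbb 1$ is

$$\Lambda_l(r)=\beta_{l0}\frac{1+r_l}2+\sum_p\beta_{lp}\sum_{k=0}^L\pi_{pk}r_k .$$

The power mean inequality gives $\Phi\le\Lambda$. As $s$ is arbitrary, $F$ is concave.

Now let $s$ be a supersolution, that is, $\beta_{l0}+\sum_p\beta_{lp}\le1$ for all $l$. The linear part of $\Lambda$ is nonnegative, with $l$-th row sum at most $1-\beta_{l0}/2$. So $\Lambda$ is an order-preserving contraction for the maximum norm. Its fixed point is $r^+=\mathcal N_{z,\mu}(s)/s\ge\Lambda(0)>0$, and

$$\Lambda(v)\le v\ \Longrightarrow\ r^+\le v.\tag{7}$$

Taking $v=\mathbb 1$ gives $r^+\le\mathbb 1$. Also $\Phi(r^+)\le\Lambda(r^+)=r^+$, so the new point is a supersolution.

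*Rate.* Let $\chi=\sqrt{1+e(s)}$ and $r=s^*/s\in[\chi^{-2},1]^L$, so that $\Phi(r)=r$. Define

$$\varphi(x)=\frac1{3\chi-2}\begin{cases}\chi^3x,&0\le x\le\chi^{-2},\\ 3\chi-2x^{-1/2},&\chi^{-2}\le x\le1.\end{cases}$$

This function is concave, with $\varphi(0)=0$ and $\varphi(1)=1$. On $[\chi^{-2},1]$ it is affine in $x^{-1/2}$. Together with $1+r_l^{-1/2}\ge2r_l^{-1/4}$, this gives

$$\sum_{k=0}^L\pi_{pk}\varphi(r_k)=\varphi(\bar r_p),\qquad \frac{1+\varphi(r_l)}2\le\varphi(\sqrt{r_l}).$$

Jensen's inequality, with the missing mass placed at $0$, yields

$$\Lambda_l(\varphi(r))\le\beta_{l0}\varphi(\sqrt{r_l})+\sum_p\beta_{lp}\varphi(\bar r_p)\le\varphi(\Phi_l(r))=\varphi(r_l).$$

By (7), $r^+\le\varphi(r)\le\chi^3r/(3\chi-2)$. Therefore

$$e(\mathcal N_{z,\mu}(s))\le\frac{\chi^3}{3\chi-2}-1=\frac{(\chi-1)^2(\chi+2)}{3\chi-2}.$$

This is at most $(\chi^2-1)/2$ because $\chi^2-\chi+2\ge0$. It is also at most $3(\chi-1)^2\le(\chi^2-1)^2$. ∎

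**Proof of Lemma 3.2.** Write $d_p=d_p(s)$, $W_p=z_p/(1+d_p)$ and $\Delta=z'-z$. Then

$$\frac{z_p'}{\Gamma+d_p}=\frac{1+d_p}{\Gamma+d_p}\,W_p+\frac{\Gamma-1}{\Gamma+d_p}\cdot\frac{\Delta_p}{\Gamma-1}.$$

By convexity, its square is at most $W_p^2+\Delta_p^2/((\Gamma-1)(\Gamma+d_p))$. Let $\tilde F$ be the map associated with $(z',\mu')$. Since $a_{pl}^2\le d_p\sqrt{s_l}$,

$$\frac{\tilde F_l(\Gamma^2s)}{\Gamma^2}=\frac{\mu'\sqrt{s_l}}\Gamma+\sum_p\frac{a_{pl}^2z_p'^2}{(\Gamma+d_p)^2}\le\sqrt{s_l}\,\frac{\mu'+\|\Delta\|^2}{\Gamma-1}+\sum_pa_{pl}^2W_p^2\le F_l(s)\le s_l.\qquad∎$$

### A.3 Convergence of Algorithm 1

Let $M=(I+H)^{-1}(I-H)$ and $\rho_0=1-2\alpha$. Then $\|M\|\le\rho_0<\rho$, and $\rho\ge1/2$.

**Proof of Theorem 3.1.** Let $\hat z=\hat w+b-H\hat w$. Then $\operatorname{prox}_R(\hat z)=\hat w$ and $\hat z=M(2\hat w-\hat z)+2(I+H)^{-1}b$.

The ridge loss $f(w)=\frac12\|y-Xw\|^2+\frac\epsilon2\|w\|^2$ is nonnegative, has an $\epsilon\kappa$-Lipschitz gradient, and satisfies $f(\hat w)\le\|y\|^2/2$. Hence $\|\hat w\|\le\|y\|/\sqrt\epsilon$ and $\|\nabla f(\hat w)\|\le\sqrt{\epsilon\kappa}\,\|y\|$. As $\hat z=\hat w-\gamma\nabla f(\hat w)$, we get $\|\hat z\|\le D$.

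Let $s_q^*$ be the fixed point for $(z^{(q)},\mu_q)$. We prove by induction that $s^{(q)}$ is a supersolution for this pair and that

$$\|z^{(q)}-\hat z\|\le\delta_q,\qquad e(s^{(q)})\le\frac\alpha4\,2^{-Q^3}.\tag{8}$$

This holds for $q=0$, since $s^{(0)}=s_0^*$. Assume it for $q$. Then $\|z^{(q)}\|\le2D$. The numbers $W_p(s^{(q)})$ and $W_p(s_q^*)$ differ by a factor in $[1,\sqrt{1+e(s^{(q)})}]$, so

$$\|w^{(q)}-p_{\mu_q}(z^{(q)})\|\le\tfrac12e(s^{(q)})\|z^{(q)}\|\le\alpha\delta_q/4.$$

By (5), $\|w^{(q)}-\operatorname{prox}_R(z^{(q)})\|\le\alpha\delta_q/2$. Both $\operatorname{prox}_R$ and $2\operatorname{prox}_R-I$ are nonexpansive, whence

$$\|w^{(q)}-\hat w\|\le\tfrac54\delta_q,\qquad \|z^{(q+1)}-\hat z\|\le\rho_0(1+\alpha)\delta_q\le\rho\delta_q\le\delta_{q+1}.\tag{9}$$

Next, $\|z^{(q+1)}-z^{(q)}\|\le3\delta_{q+1}$ and $\mu_{q+1}\le\mu_q\le4\mu_{q+1}$. Thus

$$\|z^{(q+1)}-z^{(q)}\|^2+\mu_q\le(72L/\alpha^2+4)\mu_{q+1}\le(\Gamma-1)\mu_{q+1},$$

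and Lemma 3.2 applies in both directions. In the forward direction, $\Gamma^2s^{(q)}$ is a supersolution for the new pair. In the backward direction, $s_q^*\le\Gamma^2s_{q+1}^*$. So the Newton loop starts with $e\le2\Gamma^4$.

By Lemma 3.1, the first $\lceil5\log_2\Gamma\rceil$ steps give $e\le2/\Gamma\le\alpha/4\le1/8$. Each later step squares this bound. Already after $m-1$ steps,

$$e\le(\alpha/4)^{(Q+1)^3/2}\le\frac\alpha4\,2^{-Q^3}.\tag{10}$$

This proves (8), and (9) at $q=Q$ gives the stated bound. For every real $a$, each Newton step is taken at a supersolution, where the Newton map is analytic. Hence $w^{(Q)}$ is analytic. ∎

**Proof of Theorem 3.2.** A dot denotes the total derivative with respect to $a$ in a unit direction.

*Inner errors.* All Newton iterates at stage $q$ are supersolutions in $[\mu_q^2,c]^L$. At such points, the row sum bound in the proof of Lemma 3.1 gives $\|(I-F'(s))^{-1}\|\le c\mu_q^{-3}$. The first and second derivatives of $\mathcal N$ and $W$ with respect to $(s,z,a)$ are therefore bounded by a fixed power of $c/\mu_q$, hence by $\exp(cQ)$. The algorithm composes $O(Qm)$ maps, so every intermediate variable has a derivative of norm at most $\exp(cQ^2m)$.

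Let $\tilde s$ be the penultimate Newton iterate at stage $q$, and let $\mathcal N'$ be the Jacobian in $(s,z,a)$. Since $\mathcal N(s_q^*)=s_q^*$ and $\partial_s\mathcal N(s_q^*)=0$,

$$\dot s^{(q)}-\dot s_q^*=\big[\mathcal N'(\tilde s)-\mathcal N'(s_q^*)\big](\dot{\tilde s},\dot z^{(q)},\dot a).$$

By concavity of $F$, the segment $[s_q^*,\tilde s]$ consists of supersolutions. By (10), its length is $O(2^{-Q^3})$. We apply the mean value inequality to $\mathcal N'$, and then likewise to $W$ and $W'$ on $[s_q^*,s^{(q)}]$. The error $\Delta_q=w^{(q)}-p_{\mu_q}(z^{(q)})$ then satisfies

$$\|\Delta_q\|+\|\dot\Delta_q\|\le\exp(cQ^2m)\,2^{-Q^3}=O(\rho^Q),$$

because $m=O(\log(Q+1))$.

*Outer iteration.* We have $u_\mu(x)=u_1(x/\mu)$, and $u_1$ is bounded together with its first two derivatives. On bounded sets, the first and second derivatives of $g_\mu$ in $(w,a)$ are thus $O(\mu^{-1})$ and $O(\mu^{-2})$. Differentiating (1) shows that those of $p_\mu$ in $(z,a)$ are $O(\mu^{-1})$ and $O(\mu^{-4})$. Moreover $\partial_zp_\mu=(I+K_\mu)^{-1}$, so $\|2\partial_zp_\mu-I\|\le1$.

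The iteration reads

$$z^{(q+1)}=M\big(2p_{\mu_q}(z^{(q)})-z^{(q)}+2\Delta_q\big)+2(I+H)^{-1}b.$$

With $\mu=\mu_n\le\mu_q$, it gives $\|\dot z^{(q+1)}\|\le\rho_0\|\dot z^{(q)}\|+c/\mu$, hence $\|\dot z^{(q)}\|=O(1/\mu)$.

For $q\ge n$, the point $z_\mu=w_\mu+b-Hw_\mu$ is the fixed point of the error-free iteration. It satisfies $p_\mu(z_\mu)=w_\mu$ and $\|\dot z_\mu\|=O(1/\mu)$. Thus $\|z^{(q)}-z_\mu\|=O(\rho^{q-n})$ and

$$\|\dot z^{(q+1)}-\dot z_\mu\|\le\rho_0\|\dot z^{(q)}-\dot z_\mu\|+c\mu^{-5}\rho^{q-n}.$$

As $\rho_0<\rho$, we obtain $\|\dot z^{(Q)}-\dot z_\mu\|=O(\mu^{-5}\rho^{Q-n})$. Applying $p_\mu$ gives the same bound for $w^{(Q)}-w_\mu$ and its derivative. Finally, $\mu=\mu_0\rho^{2n}$ and $Q-11n\ge n$. ∎

### A.4 Consistency of the Smoothing

Here $\mu=\mu_0\omega^{44}$ and $\omega$ is small. We work on the convex set $\Omega=\{\theta\in\Theta:\theta\ge\tau/(2L)\}$, which contains the $\omega^7$-neighborhood of $S_\tau\Theta$ in the affine hull of $\Theta$. On $\Omega$ we have $\omega/c\le a_{pl}\le c$, and hence

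$$\omega\|w\|/c\le\|x_l\|\le c\|w\|.\tag{11}$$

For $w\ne0$, we write $v=w/\|w\|$, and we also allow the index $\mu=0$, with $u_0(x)=x/\|x\|$. We display the dependence on $\theta$ and set

$$E_\mu=\partial_\theta g_\mu,\qquad J_\mu(w,\theta)=-(H+K_\mu)^{-1}E_\mu,\qquad J_*(v,\theta)=-\frac{vv^\top E_0(v,\theta)}{\langle Hv,v\rangle}.$$

By the implicit function theorem, $w_\mu'(\theta)=J_\mu(w_\mu,\theta)$. Likewise, near any $\theta\in\operatorname{ri}\Theta$ with $\hat w(\theta)\neq0$, the map $\hat w$ is analytic and $\hat w'(\theta)=J_0(\hat w,\theta)$. Euler's identity $R(v,\theta)=\langle g_0(v,\theta),v\rangle$ gives $\nabla_\theta R(v,\theta)=E_0(v,\theta)^\top v$.

**Lemma A.1.** *The following hold for $\theta\in\Omega$. Items (a), (b) and (f) also hold for $\mu=0$.*

- *(a) $\|E_\mu\|=O(\omega^{-1})$.*
- *(b) $K_\mu\succeq\dfrac{\omega^2}{c(\|w\|+\mu)}(I-vv^\top)$ and $K_\mu\succeq\dfrac{\omega^2\mu}{c(\|w\|+\mu)^2}\,I$.*
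- *(c) $\|g_\mu-g_0\|\le\dfrac{c\mu}{\omega\|w\|}$, $\ \|E_\mu-E_0\|\le\dfrac{c\mu}{\omega^2\|w\|}$ and $\|K_\mu-K_0\|\le\dfrac{c\mu}{\omega^2\|w\|^2}$.*
- *(d) The maps $g_0,E_0,K_0$ are positively homogeneous in $w$, of degrees $0,0,-1$. As functions of $(v,\theta)$ with $\|v\|=1$, the map $g_0$ is $O(\omega^{-1})$-Lipschitz, and $E_0,K_0,J_*$ are $O(\omega^{-2})$-Lipschitz.*
- *(e) For unit vectors $v,v'$, $\ \|v-v'\|\le c\,\omega^{-2}\|g_0(v,\theta)-g_0(v',\theta)\|$.*
- *(f) There is $\sigma\in[0,1]$, equal to $1$ if $\mu=0$, such that*
$$J_\mu(w,\theta)=\sigma J_*(v,\theta)+O\Big(\omega^{-2}\big(\sqrt{\|w\|+\mu}+\mu/\|w\|\big)\Big).$$

*Proof.* Item (a) and the second bound in (b) follow from (3), (4) and (11). For $\mu>0$ they remain valid at $w=0$. For the first bound in (b), (3) gives, for any vector $k$,

$$\langle u_\mu'(x_l)A_lk,A_lk\rangle\ge\frac{\min_{\beta\in\mathbb R}\|A_l(k-\beta v)\|^2}{\eta_\mu(x_l)}\ge\frac{\omega^2\|(I-vv^\top)k\|^2}{c(\|w\|+\mu)}.$$

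Item (c) follows from $\|u_\mu(x)-u_0(x)\|\le\mu/\|x\|$ and $\|u_\mu'(x)-u_0'(x)\|\le\mu/\|x\|^2$. Item (d) follows from (4), (11) and the bounds $\|u_0^{(j)}(x)\|\le c\|x\|^{-j}$ for $j\le2$.

For (e), let $x=A_lv$, $x'=A_lv'$, $u=u_0(x)$ and $u'=u_0(x')$. The vectors $v,v'$ are the normalizations of $A_l^{-1}u$ and $A_l^{-1}u'$, and $\|A_l^{-1}u\|=1/\|x\|$. So $\|v-v'\|\le c\|x\|\omega^{-1}\|u-u'\|$, and

$$\langle u-u',x-x'\rangle=\tfrac12(\|x\|+\|x'\|)\|u-u'\|^2\ge\omega^2\|v-v'\|^2/c.$$

Summing over $l$ and using the Cauchy–Schwarz inequality gives (e).

For (f), let $\Pi=I-vv^\top$. Consider any $K\succeq\beta\Pi$ with $\beta>0$, and let $G=(H+K)^{-1}$. Then $\beta\,G\Pi G\preceq G\preceq H^{-1}$, so $\|\Pi G\|=O(\beta^{-1/2})$. By symmetry,

$$G=\langle Gv,v\rangle vv^\top+O(\beta^{-1/2}).$$

If $Kv=0$, then $GHv=v$, and so $\langle Gv,v\rangle\langle Hv,v\rangle=1+O(\beta^{-1/2})$. This applies in particular to $K=\beta\Pi$. In general $0\preceq G\preceq(H+\beta\Pi)^{-1}$, and therefore

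$$G=\sigma\frac{vv^\top}{\langle Hv,v\rangle}+O(\beta^{-1/2})$$

for some $\sigma\in[0,1]$, with $\sigma=1$ if $Kv=0$. Now take $K=K_\mu$ with $\beta$ given by (b), note that $K_0v=0$, and use (a) and (c). ∎

**Lemma A.2.** *If $\theta\in S_\tau\Theta$ and $\|\hat w(\theta)\|\le2\omega^9$, then $\partial_{\omega^7}\,\mathcal U_t(\theta)$ contains a vector of norm $O(\omega)$.*

*Proof.* Let $\theta^0$ minimize $\|\hat w(\cdot)\|+3\omega^2\|\cdot-\,\theta\|$ on the ball of center $\theta$ and radius $\omega^7$. Comparing with the value at $\theta$ shows that $\theta^0$ is interior to the ball and that $\|\hat w(\theta^0)\|\le2\omega^9$.

Suppose first that $\hat w(\theta^0)\ne0$, and let $v$ be its direction. Minimality gives $\|v^\top\hat w'(\theta^0)\|\le3\omega^2$, and (f) gives $(I-vv^\top)\hat w'(\theta^0)=O(\omega^{5/2})$. Hence $\nabla\mathcal U_t(\theta^0)=O(\omega)$.

Suppose now that $\hat w(\theta^0)=0$. We show that $0\in\partial\,\mathcal U_t(\theta^0)$. This is clear if $\hat w$ vanishes near $\theta^0$. Otherwise, let $\theta'\to\theta^0$ with $\hat w(\theta')\ne0$. Then $g_0(\hat w(\theta'),\theta')=b-H\hat w(\theta')\to b$. By (d) and (e), the direction of $\hat w(\theta')$ has a limit $v^0$. Since $\hat w$ is locally Lipschitz, for all $\theta'$ near $\theta^0$,

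$$\mathcal U_t(\theta')=\mathcal U_t(\theta^0)+\langle\nabla C_t(0),v^0\rangle\,\|\hat w(\theta')\|+o(\|\theta'-\theta^0\|).$$

According to the sign of the coefficient, $0$ is a Fréchet subgradient of $\mathcal U_t$ or of $-\mathcal U_t$. In both cases it is a Clarke subgradient of $\mathcal U_t$. ∎

**Proof of Theorem 3.3.** Let $w=w_\mu(\theta)$, $J=J_\mu(w,\theta)$ and $\zeta=J^\top\nabla C_t(w)$, the gradient under study. By (5), $\|w-\hat w(\theta)\|=O(\omega^{22})$. Letters refer to Lemma A.1.

*Case 1: $\|w\|\ge\omega^9$.* The segment $[w,\hat w(\theta)]$ stays at distance at least $\omega^9/2$ from the origin. By (c) and (d), the differences $K_\mu(w)-K_0(\hat w)$ and $E_\mu(w)-E_0(\hat w)$ are both $O(\omega^{-2}\omega^{-18}\omega^{22})=O(\omega^2)$. With (a), this gives $J=\hat w'(\theta)+O(\omega)$ and $\zeta=\nabla\mathcal U_t(\theta)+O(\omega)$.

In the remaining cases $\|\hat w(\theta)\|\le2\omega^9$. Lemma A.2 provides $\zeta^0\in\partial_{\omega^7}\,\mathcal U_t(\theta)$ with $\zeta^0=O(\omega)$. We are therefore done whenever $J=O(\omega)$.

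*Case 2: $\|w\|\le\omega^{24}$.* The second bound in (b) gives $K_\mu\succeq\omega^{-2}I/c$. By (a), $J=O(\omega)$.

*Case 3: $\omega^{24}<\|w\|<\omega^9$.* By (f), (c) and (1),

$$J=\sigma J_*(v,\theta)+O(\omega),\qquad g_0(v,\theta)=b+O(\omega^9).\tag{12}$$

Let $\ell=\nabla_\theta R(v,\theta)$. If $\|\ell\|\le\omega$, then $J_*(v,\theta)=O(\omega)$ and we are done.

Otherwise, put $\theta^1=\theta-\omega^7\ell/\|\ell\|$. By (d), Euler's identity and (12),

$$R(v,\theta^1)\le R(v,\theta)-\omega^8+O(\omega^{12})\le\langle b,v\rangle-\omega^8+O(\omega^9)<\langle b,v\rangle.$$

Thus $v$ is a descent direction at the origin for the lower level objective at $\theta^1$, and $\hat w(\theta^1)\ne0$. Let $v^1$ be its direction.

By (a) and (5), $\hat w$ is $O(\omega^{-1})$-Lipschitz on $\Omega$, since (a) holds for every smoothing parameter. So $\|\hat w(\theta^1)\|=O(\omega^6)$ and $g_0(v^1,\theta^1)=b+O(\omega^6)$. By (d) and (12), $g_0(v^1,\theta)-g_0(v,\theta)=O(\omega^6)$, and (e) gives $\|v^1-v\|=O(\omega^4)$. Using (f) with $\mu=0$, and then (d),

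$$\hat w'(\theta^1)=J_*(v^1,\theta^1)+O(\omega)=J_*(v,\theta)+O(\omega).$$

These Jacobians are $O(\omega^{-1})$, and $\nabla C_t(w)-\nabla C_t(\hat w(\theta^1))=O(\omega^6)$. We conclude that

$$\zeta=\sigma\nabla\mathcal U_t(\theta^1)+(1-\sigma)\zeta^0+O(\omega).$$

The convex combination on the right belongs to $\partial_{\omega^7}\,\mathcal U_t(\theta)$. ∎

### A.5 Analysis of the Bilevel Problem

As $\Theta$ is a polytope, for every $\bar\theta\in\Theta$,

$$N_\Theta(\theta)\subset N_\Theta(\bar\theta)\quad\text{for all }\theta\in\Theta\text{ near }\bar\theta.\tag{13}$$

**Proof of Proposition 2.2.** Let $\bar\theta$ minimize $\mathcal U$ on $\Theta\cap B$, where $B$ is a closed ball centered at $\bar\theta$. For small $\tau>0$, let $\theta_\tau$ minimize $\mathcal U+\|\cdot-\,\bar\theta\|^2$ on $S_\tau\Theta\cap B$. Comparison with $S_\tau\bar\theta$ shows that $\theta_\tau\to\bar\theta$ as $\tau\to0$. The Fermat and sum rules [13] give, for small $\tau$,

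$$2(\bar\theta-\theta_\tau)\in\frac1T\sum_t\partial\,\mathcal U_t(\theta_\tau)+N_\Theta(S_\tau^{-1}\theta_\tau).$$

By (13), $\bar\theta$ is stationary.

For the second claim, Clarke subdifferentials of Lipschitz functions are compact, convex and upper semicontinuous. So $\mathcal D_r(\bar\theta)$ lies within distance $o(1)$ of $\frac1T\sum_t\partial\,\mathcal U_t(\bar\theta)$ as $r\to0$. The sum of the latter set and $N_\Theta(\bar\theta)$ is closed, and hence contains $0$. ∎

**Proof of Theorem 2.1.** We have $\rho^n=\omega^{22}$ and $\tau\le\sqrt\omega\le2\rho^{Q/528}$. It suffices to prove bounds $O(\sqrt\omega)$ for large $Q$, since enlarging $c$ covers finitely many other values.

*Item 1.* For both values of $\nu$, Proposition 2.1 gives $\|\hat w_t(S_\tau\theta)-\hat w_t(\theta)\|=O(\sqrt\omega)$. Theorem 3.1 and the local Lipschitz continuity of $C_t$ then give the uniform bound. Minimizers of $\mathcal U^{(Q)}$ are thus $2r_Q$-optimal for $\mathcal U$. They approach $\operatorname{argmin}\mathcal U$ by compactness and continuity.

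*Item 2.* By (6), the norm of $w_\mu'(S_\tau\theta)$ is $O(\omega^{-1/2})$ if $\nu=1$ and $O(1)$ if $\nu=2$. In both cases $\tau\|w_\mu'(S_\tau\theta)\|=O(\sqrt\omega)$, which controls the factor $1-\tau$ in the chain rule. With Theorem 3.2, we get

$$\nabla\big(C_t\circ w_t^{(Q)}\circ S_\tau\big)(\theta)=\nabla(C_t\circ w_\mu)(S_\tau\theta)+O(\sqrt\omega).\tag{14}$$

We apply Theorem 3.3, note that $\|S_\tau\theta-\theta\|+\omega^7=O(\sqrt\omega)$, and average over $t$.

*Item 3.* Fix $r>0$. Along a subsequence converging to $\bar\theta$, we eventually have $\mathcal D_{r_Q}(\theta_Q)\subset\mathcal D_r(\bar\theta)$. The claim follows from item 2 and (13).

*Item 4.* Under (S), $\sum_l\|\psi(\theta_l)\odot w\|\le\|w\|_1$. Hence $\hat w_t(\theta)=0$ would imply $\|X_t^\top y_t\|_\infty\le\lambda$. So $\hat w_t$ never vanishes, is analytic on $\operatorname{ri}\Theta$, and is bounded away from zero by compactness. For large $Q$, the last assertion of Theorem 3.3 applies at every point, and (14) gives the bound.

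If $\mathcal U$ is Lipschitz near $\bar\theta$, then $\nabla\mathcal U(S_\tau\theta_Q)$ is bounded along a subsequence with $\theta_Q\to\bar\theta$. Any of its cluster points lies in $\partial\,\mathcal U(\bar\theta)$ and, by (13), in $-N_\Theta(\bar\theta)$. ∎

### A.6 The Two Examples

Let $u(x)=x/\sqrt{1+x^2}$ for $x\in\mathbb R$.

**Proof of Proposition 4.1.** Take $X^\top y=1$ and $C(w)=\frac12(w-1)^2$. The penalty equals $|w|$ for every $\theta\in\Theta$, so $\hat w\equiv0$ and $\mathcal U\equiv1/2$.

In (2) we have $v_l^{(q)}=\theta_lV_q$, where $V_0=0$ and

$$V_{q+1}=V_q+hw^{(q)},\qquad w^{(q)}=\sum_{l=1}^2\theta_l\big(1-u(\theta_lV_q)\big)\in(0,1].$$

Since $x(1-u(x))\le1$ for $x\ge0$, we get $V_qw^{(q)}\le2$. Thus $V_{q+1}^2\le V_q^2+5$, and $V_Q\le\sqrt{5Q}$ for every $\theta$.

For $\theta_2=(5Q)^{-1/2}$, this gives $w^{(Q)}\ge\theta_2(1-u(1))\ge1/(8\sqrt Q)$. Finally, $C(w^{(Q)})\le\frac12-\frac12w^{(Q)}$. ∎

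**Proof of Proposition 4.2.** Take

$$X_1^\top y_1=(2,0),\quad X_2^\top y_2=(2,2),\quad C_1(w)=\tfrac12\|w-(-1,0)\|^2,\quad C_2(w)=\tfrac12\|w-(2,0)\|^2.$$

Parametrize $\Theta$ by $\theta_1=(1-x_1,x_2)$ and $\theta_2=(x_1,1-x_2)$, with $x\in[0,1]^2$. The vertex is $x=0$.

*Exact problem.* For task 1, the second coordinate of the solution vanishes and the penalty reduces to $|w_1|$. So $\hat w_1\equiv(1,0)$.

For task 2, the penalty is analytic near $(w,x)=((1,1),0)$, where it equals $(1-x_1)w_1+(1-x_2)w_2+O(\|x\|^2)$. So $\hat w_2$ is analytic near $x=0$, with $\hat w_2=(1,1)+x+O(\|x\|^2)$. Hence

$$\nabla_x\,\mathcal U(0)=(-\tfrac12,\tfrac12),$$

and $(1,0)$ is a feasible descent direction.

*FBB.* The iterate $w^{(Q)}$ in (2) is smooth and even in every entry of $\theta$. At $x=0$, the off-diagonal entries therefore do not contribute to its derivative. For diagonal $\theta$, the coordinates decouple. A coordinate with datum $0$ stays at zero. A coordinate with datum $2$ and weight $\vartheta$ follows

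$$w_q=2-\vartheta u(v_q),\qquad v_{q+1}=v_q+h\vartheta w_q .$$

At $\vartheta=1$ we have $v_q\ge hq$, and the derivative in $\vartheta$ obeys

$$\dot v_{q+1}=(1-hu'(v_q))\dot v_q+2h(1-u(v_q)).$$

Thus $0\le\dot v_q\le2hq$. As $u'(x)\le x^{-3}$ for $x>0$, we obtain $w_q\to1$ and $\dot w_q=-u(v_q)-u'(v_q)\dot v_q\to-1$.

The diagonal weights are $1-x_1$ and $1-x_2$, and $\nabla C_1(1,0)=(2,0)$, $\nabla C_2(1,1)=(-1,1)$. Therefore

$$\nabla_x\,\mathcal U^{(Q)}_{\rm FBB}(0)\to\tfrac12\big((2,0)+(-1,1)\big)=(\tfrac12,\tfrac12).$$

Both components are positive for large $Q$, so $x=0$ is then a strict local minimizer on $[0,1]^2$. ∎
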